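# The Price of Delay Is Additive in Adversarial Bandits with Intermediate Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

The outcome of a decision often arrives long after an early signal that predicts it. In an adversarial $K$-armed bandit, a delay of $d$ rounds costs order $\sqrt{dT\log K}$ regret over $T$ rounds. We ask how much of this cost remains when each action immediately reveals one of $S$ intermediate states and the loss is a noisy function of that state. The best known bound, due to Esposito et al. (2023), still has a delay term of at least $\sqrt{\min\{S,d\}T}$.

Two obstacles stand in the way of a better bound. (a) A learner that waits for the losses acts on stale information, which the adversary can exploit throughout the game. (b) A learner that replaces the missing losses by estimates pays for its estimation errors, which add up to order $\sqrt{ST}$.

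We avoid both costs with anchored trend following (ATF), which learns from the true losses and uses estimates only for a temporary correction. Together with a simpler algorithm for very small $S$ and a lower bound, it shows that the minimax regret is
$$\Theta\Bigl(\sqrt{KT}+\min\bigl\{dS,\ d\sqrt{S\log K},\ \sqrt{dT\log K},\ T\bigr\}\Bigr)$$
up to absolute constants. Thus the delay term eventually stops growing with $T$. We also determine the optimal delay term for contextual bandits with $N$ policies and a finite class $\mathcal F$ of loss models on an arbitrary state space.

## 1 Introduction

A recommender sees a click at once but learns only weeks later whether the user was satisfied. A physician sees a laboratory value long before the clinical outcome. In both cases, the way actions produce early signals may change from day to day, while the link between the signal and the outcome is stable. Mann et al. (2019) and Vernade et al. (2020) introduced this structure into online learning as a remedy for delayed feedback.

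Esposito et al. (2023) studied the bandit problem in which an adversary maps the $K$ actions to $S$ states in every round, and each state has a fixed, unknown loss distribution. Up to logarithmic factors, they obtained the regret
$$\sqrt{KT}+\min\bigl\{\sqrt{ST}+d\sqrt S,\ \sqrt{dT}\bigr\}.\tag{1.1}$$
Their lower bound for the term $\sqrt{ST}$ uses an enlarged model, in which the losses of different states in different rounds may be correlated. For independent losses, it has remained unresolved whether this term is necessary. Removing it requires overcoming two difficulties.

- **Waiting is expensive at every time.** When the environment is i.i.d., old observations remain relevant and the delay has an additive effect. Here the adversary may favor a different action in each window of $d$ rounds. A learner that reacts only to the losses that have arrived faces a game of $T/d$ rounds with losses of size $d$.

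- **Estimating is expensive as well.** The learner can react immediately by imputing the loss of the observed state. However, the error after $n$ visits is of order $n^{-1/2}$, and these errors sum to order $\sqrt{ST}$. An analysis that charges them directly to the regret cannot improve on (1.1).

**Contribution.** We work with $N$ policies, where $N=K$ covers the $K$-armed bandit. Let $\Lambda$ be the size of the state model, that is, $S$ for a finite state space and $\log|\mathcal F|$ for a finite class $\mathcal F$. We treat two cases.

- For $\Lambda\ge\log N$, we propose anchored trend following (ATF). It accepts any loss predictor, and only the squared error of the predictor enters the regret. The resulting delay term is $d\sqrt{\Lambda\log N}$. This is our main result.

- For $\Lambda<\log N$, we show that optimistic imputation (OI) has the delay term $d\Lambda$. For general classes this uses a median predictor, whose error is large in only $O(\log|\mathcal F|)$ windows on average.

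We prove that these delay terms are optimal up to absolute constants. For the $K$-armed bandit with finitely many states, this determines the entire minimax regret (Corollary 4.2). For example, when $K=2$ and $S=d=T^{1/3}$, the bound (1.1) is of order $T^{2/3}$, whereas the minimax regret is of order $T^{1/2}$. As a by-product, realizable contextual bandits with adversarial contexts admit the regret $O(\sqrt{KT\log|\mathcal F|}+d\log|\mathcal F|)$.

**Related Work.** Without intermediate observations, the minimax regret of delayed adversarial bandits is of order $\sqrt{KT}+\sqrt{dT\log K}$ (Cesa-Bianchi et al., 2019; Zimmert and Seldin, 2020). Additive delay terms are known for i.i.d. environments (Dudík et al., 2011; Joulani et al., 2013). For adversarial contexts, Levy et al. (2025) obtain delay terms that, under a constant delay, equal $\sqrt{dT\log N}$ for a policy class and $d\sqrt{T\log|\mathcal F|}$ for a realizable loss class. In contrast, our delay terms are bounded uniformly in $T$.

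The closest work is that of Esposito et al. (2023). Feeding optimistic estimates to a bandit algorithm, as OI does, is their idea. Our lower bound refines their $\min\{d\sqrt S,\sqrt{dT}\}$ bound by adding the dependence on $N$. They also give high-probability bounds and bounds adapted to nonuniform delays. Our bounds hold in expectation and depend on the largest delay.

Predictions of missing feedback serve as hints in the full-information algorithms of Flaspohler et al. (2021). Their hints are compared with realized losses, whereas our predictions are compared with mean losses and only at the actions played. We borrow the hybrid regularizer from Zimmert and Seldin (2020), the choice of the Tsallis exponent from Kale (2014), and the use of interleaved copies from Weinberger and Ordentlich (2002). That gradient descent earns a reward quadratic in the cumulative gradient is familiar from unconstrained online learning (McMahan and Orabona, 2014). Our new step is to use this reward to cancel the cost of delay.

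## 2 Delayed Bandits with Intermediate Observations

**Protocol.** There are $K\ge2$ actions, $N\ge K$ policies, $T$ rounds, a state space $\mathcal S$, and a known delay $d\ge1$. We write $B=d+1$. Before the game, an adversary fixes three maps for each round $t$: the advice $e_t:[N]\to[K]$, the states $s_t:[K]\to\mathcal S$, and the mean losses $\ell_t:[K]\to[0,1]$. The *$K$-armed bandit* is the case where $N=K$ and every $e_t$ is the identity.

In round $t$, the learner sees $e_t$, draws an action $A_t$, and immediately observes $Z_t=s_t(A_t)$. It incurs a loss $Y_t\in[0,1]$, which is revealed just before round $t+B$. Shorter delays reduce to this case by holding the feedback back. Let $\mathcal H_t$ be generated by $(A_\tau,Y_\tau)_{\tau\le t}$, including the unrevealed losses. We require $\mathbb E[Y_t\mid\mathcal H_{t-1},A_t]=\ell_t(A_t)$ and define
$$\mathrm{Regret}(T)=\mathbb E\sum_{t=1}^T\ell_t(A_t)-\min_{i\in[N]}\sum_{t=1}^T\ell_t(e_t(i)).\tag{2.1}$$

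**State Model.** The following condition says that the action affects the loss only through the state.

**Assumption 2.1 (Mediation).** There are unknown distributions $\nu_s$ on $[0,1]$, with means $\theta(s)$, such that $Y_t$ has law $\nu_{Z_t}$ given $\mathcal H_{t-1}$ and $A_t$. In particular, $\ell_t(a)=\theta(s_t(a))$.

In the *tabular model*, $|\mathcal S|=S\ge2$. In the *finite-class model*, $\mathcal S$ is arbitrary and $\theta$ belongs to a known class $\mathcal F\subseteq[0,1]^{\mathcal S}$ with $2\le|\mathcal F|<\infty$.

One may instead draw an i.i.d. vector of state losses in each round and compare with the best realized loss. By Hoeffding's maximal inequality, this increases the regret by an amount between $0$ and $\sqrt{T\log N/2}$, which changes none of our rates.

**Notation.** Logarithms are natural, and $\lesssim$ hides absolute constants. We set
$$L=2+\log(N/K),\qquad \Phi(n)=\min\bigl\{n,\sqrt{n\log N}\bigr\}.$$
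Note that $\log N\le KL$, and that $L=2$ for the $K$-armed bandit. Our algorithms choose a positive vector $p_t$ in the simplex $\Delta_N$ and draw $A_t\sim P_t$. The action distribution and the importance weights are
$$P_t(a)=\sum_{i:\,e_t(i)=a}p_t(i),\qquad \kappa_t(i)=\frac{\mathbf 1\{e_t(i)=A_t\}}{P_t(A_t)}.\tag{2.2}$$

**Why Is Imputation Not Enough?** A *predictor* is a sequence of functions $f_t:\mathcal S\to[0,1]$, where $f_t$ is computed from the information available at the start of round $t$. Its error is
$$\mathrm{Err}=\mathbb E\sum_{t=1}^T\bigl(f_t(Z_t)-\ell_t(A_t)\bigr)^2.\tag{2.3}$$
Replacing $Y_t$ by $f_t(Z_t)$ may distort the cumulative loss by $\sqrt{T\cdot\mathrm{Err}}$. In the tabular model this is of order at least $\sqrt{ST}$, even without delay. We aim for $\sqrt{B\cdot\mathrm{Err}\cdot\log N}$, in which the delay takes the place of the horizon.

The protocol contains several familiar problems.

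- **Delayed adversarial bandits.** Take a single state and drop Assumption 2.1.
- **Random action-state maps.** If the maps $s_t$ are drawn independently of the play and of the loss noise, our upper bounds apply after conditioning on them.
- **Realizable contextual bandits.** Let the state be the pair of the context and the action, and let the policies be the greedy policies of the members of $\mathcal F$.

## 3 Algorithm and Theory for Large State Model

In this section, we introduce ATF and bound its regret for an arbitrary predictor. We then supply predictors and give a matching lower bound.

### 3.1 Algorithm

We divide $[T]$ into consecutive blocks $I_1,I_2,\dots$ of length $B$, of which the last may be shorter. When block $b$ starts, all losses from blocks $1,\dots,b-2$ have arrived. ATF plays the sum of an anchor, which is fixed during the block, and a correction, which changes in every round.

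**Anchor.** For $\eta>0$, let $\Psi(q)=\sum_i\psi(q(i))$, where
$$\psi(y)=\frac{y\log y}{\eta}-\frac{y^\alpha}{\beta\alpha(1-\alpha)},\qquad \alpha=1-\frac1L,\qquad \beta=\sqrt{\frac{LN^{1-\alpha}}{K^\alpha T}}.\tag{3.1}$$
With $\widehat G_b=\sum_{t\in I_b}Y_t\kappa_t$, the anchor of block $b$ is
$$q_b=\mathop{\mathrm{argmin}}_{q\in\Delta_N}\ \Bigl\langle q,\sum_{c<b,\ c\equiv b\ (\mathrm{mod}\ 2)}\widehat G_c\Bigr\rangle+\Psi(q).\tag{3.2}$$
It uses only losses that have arrived. Its entries are positive because $\psi'(0+)=-\infty$.

**Correction.** Let $h=1/\psi''$, so that
$$h(y)\le\min\{\eta y,\ \beta y^{2-\alpha}\}.\tag{3.3}$$
We write $h_b(i)=h(q_b(i))$ and define
$$\|x\|_b^2=\sum_i\frac{x(i)^2}{h_b(i)},\qquad \mathcal D_b=\Bigl\{x\in\mathbb R^N:\ \sum_ix(i)=0,\ \ |x(i)|\le \frac{q_b(i)}2\ \text{ for all } i\Bigr\}.$$
The correction starts at zero in each block. It then takes projected gradient steps on the predicted losses, with shrinkage toward zero:
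$$x_t^+=\mathrm{Proj}_b\bigl((1-1/B)\,x_t-4f_t(Z_t)\,h_b\circ\kappa_t\bigr).\tag{3.4}$$
Here $\circ$ is the entrywise product, and $\mathrm{Proj}_b$ is the projection onto $\mathcal D_b$ in the norm $\|\cdot\|_b$.

> **Algorithm 1: Anchored Trend Following (ATF)**
>
> **Input:** a predictor $(f_t)$ and a learning rate $\eta\le1/(4B)$.
>
> For each block $b=1,2,\dots$:
> 1. Compute $q_b$ by (3.2), and set $x_t=0$ for the first round $t$ of $I_b$.
> 2. For each $t\in I_b$:
>    - Set $p_t=q_b+x_t$, draw $A_t\sim P_t$, and observe $Z_t$.
>    - Compute $x_t^+$ by (3.4). If $t+1\in I_b$, set $x_{t+1}=x_t^+$.

Since $x_t\in\mathcal D_b$, the vector $p_t$ is a distribution and $p_t\ge q_b/2$.

**Prediction.** We use one of two predictors.

The *tabular predictor* averages past losses. Let $j_t(s)$ be one plus the number of visits to $s$ before round $t$. The losses of the first $j_t(s)-B$ visits have arrived by round $t$. Let $\bar\theta_{s,n}$ be the average loss of the first $n$ visits. We set $f_t(s)=\bar\theta_{s,j_t(s)-B}$ if $j_t(s)>B$, and $f_t(s)=0$ otherwise.

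The *oracle predictor* applies to any class $\mathcal F$. It needs an online regression algorithm with predictions in $[0,1]$ whose square-loss regret against $\mathcal F$ is at most $\Lambda$ on every sequence of at most $T$ examples with labels in $[0,1]$. We run $B$ copies, one on each residue class of rounds modulo $B$. Each copy receives its previous label before its next prediction.

### 3.2 Theory

The first theorem does not require Assumption 2.1.

**Theorem 3.1 (Regret of ATF).** Let $\mathcal E>0$ and $\eta=\min\{1/(4B),\sqrt{\log N/(2B\mathcal E)}\}$. If $\mathrm{Err}\le\mathcal E$, then ATF satisfies
$$\mathrm{Regret}(T)\le24\sqrt{KTL}+6\sqrt{B\mathcal E\log N}+8B\log N.$$

*Proof.* The proof is in §A.1. ∎

**Proposition 3.2 (Prediction Error).** The following bounds hold for every learner.

(i) In the tabular model under Assumption 2.1, the tabular predictor has $\mathrm{Err}\le T/B+3BS$.

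(ii) If some $\theta\in\mathcal F$ satisfies $|\ell_t(a)-\theta(s_t(a))|\le\varepsilon$ for all $t$ and $a$, the oracle predictor has $\mathrm{Err}\le B\Lambda+\varepsilon^2T$.

*Proof.* The proof is in §A.2. ∎

Substituting these bounds into Theorem 3.1 and using $\log N\le KL$ gives the following.

**Corollary 3.3.** Suppose Assumption 2.1 holds. Let $\Lambda=S$ for the tabular predictor, or let $\Lambda$ be the regret of the oracle for a class containing $\theta$. Then ATF achieves
$$\mathrm{Regret}(T)\lesssim\sqrt{KTL}+B\sqrt{\Lambda\log N}+B\log N.$$

For a finite class, exponential weights gives $\Lambda=2\log|\mathcal F|$. For linear functions in dimension $p$, with features of norm at most $1$ and parameters of norm at most $\sqrt p$, the clipped Vovk–Azoury–Warmuth forecaster gives $\Lambda\lesssim p\log(2T)$ (Cesa-Bianchi and Lugosi, 2006, Chapters 3 and 11). A known misspecification level $\varepsilon$ adds $O(\varepsilon\sqrt{BT\log N})$ to the regret.

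**Theorem 3.4 (Lower Bound).** Let $T\ge\max\{K,B\}$. In the tabular model, every learner faces an instance satisfying Assumption 2.1 on which
$$\mathrm{Regret}(T)\gtrsim\sqrt{KT}+B\,\Phi\bigl(\min\{S,T/B\}\bigr).$$
For every integer $M\ge2$, the same holds with $\log M$ in place of $S$ for some known class of size at most $M$. When $N=K$, the instances can be taken to be $K$-armed bandits.

*Proof.* The proof is in §A.3. ∎

**Interpretation of the Delay Term.** The quantity $\Phi(n)$ is the order of the minimax regret in $n$ rounds of prediction with $N$ experts. Without intermediate observations, the adversary can play one such round in every block, with losses of size $B$, which costs $B\Phi(T/B)$. With intermediate observations, it can effectively do so only $\Lambda$ times.

## 4 Algorithm and Theory for Small State Model

When $\Lambda<\log N$, the term $B\log N$ in Corollary 3.3 exceeds the lower bound. In this regime the estimation error is small enough to be paid directly.

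### 4.1 Algorithm

OI runs an undelayed bandit algorithm on surrogate losses $c_t:[K]\to[0,1]$. These are $\mathcal H_{t-1}$-measurable, and $c_t(A_t)$ can be computed as soon as $Z_t$ is observed.

> **Algorithm 2: Optimistic Imputation (OI)**
>
> Use $\Psi$ from (3.1) with $\eta=1/4$. For $t=1,\dots,T$:
> 1. Set $p_t=\mathop{\mathrm{argmin}}_{p\in\Delta_N}\langle p,\sum_{\tau<t}c_\tau(A_\tau)\kappa_\tau\rangle+\Psi(p)$.
> 2. Draw $A_t\sim P_t$ and observe $Z_t$.
> 3. Compute $c_t(A_t)$ by (4.1) or (4.2).

**Tabular Surrogate.** To avoid logarithmic factors, we let the confidence width depend on the horizon, in the spirit of Audibert and Bubeck (2009). Set
$$m=T/S,\qquad \epsilon_n=m^{-1/2}\max\{1,(m/n)^{3/4}\}.$$
If $j_t(s)\le B$, let $f_t(s)=0$. Otherwise, let $n$ be the largest power of two with $n\le j_t(s)-B$, and let $f_t(s)=\max\{0,\bar\theta_{s,n}-\epsilon_n\}$. The surrogate is
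$$c_t(a)=f_t(s_t(a)).\tag{4.1}$$

**Finite-Class Surrogate.** In block $b$, define a distribution on $\mathcal F$ by
$$w_b(f)\ \propto\ \exp\Bigl(-\sum_{c<b,\ c\equiv b\ (\mathrm{mod}\ 2)}\ \sum_{t\in I_c}(f(Z_t)-Y_t)^2\Bigr).$$
For $t\in I_b$, let $f_t(s)$ be the smallest median of $f(s)$ under $f\sim w_b$. We add an inverse-probability bonus, a device also used by Beygelzimer et al. (2011):
$$c_t(a)=\frac{f_t(s_t(a))+1-\Gamma_t(a)}2,\qquad\Gamma_t(a)=\min\Bigl\{1,\frac1{4\gamma P_t(a)}\Bigr\},\qquad\gamma=\sqrt{\frac{KT}{192\log|\mathcal F|}}.\tag{4.2}$$

### 4.2 Theory

**Theorem 4.1 (Regret of OI).** Suppose Assumption 2.1 holds.

(i) In the tabular model, OI with (4.1) has $\mathrm{Regret}(T)\lesssim\sqrt{KTL}+\sqrt{ST}+BS$.

(ii) In the finite-class model, OI with (4.2) has
$$\mathrm{Regret}(T)\le14\sqrt{KTL}+14\sqrt{KT\log|\mathcal F|}+72B\log|\mathcal F|.$$

*Proof.* The proof is in §A.4. ∎

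The two algorithms together attain the delay term of Theorem 3.4 in every regime.

**Corollary 4.2 (Minimax Regret).** Suppose Assumption 2.1 holds and $T\ge\max\{K,B\}$. In the tabular model, the minimax regret $R^*$ satisfies
$$\sqrt{KT}+B\Phi(\min\{S,T/B\})\ \lesssim\ R^*\ \lesssim\ \sqrt{KTL}+B\Phi(\min\{S,T/B\}).\tag{4.3}$$
In particular, for the $K$-armed bandit,
$$R^*=\Theta\Bigl(\sqrt{KT}+\min\bigl\{dS,\ d\sqrt{S\log K},\ \sqrt{dT\log K},\ T\bigr\}\Bigr).$$
For the worst class of size at most $M$, (4.3) holds with $\log M$ in place of $S$, provided that $L$ is replaced by $\log N$ when $M<N$.

*Proof.* The proof is in §A.5. ∎

The remaining gaps concern only the term that does not involve the delay. Since undelayed bandits with expert advice embed in our protocol with two states (§A.3), the $\Omega(\sqrt{KT\log N/\log K})$ bound of Seldin and Lugosi (2016) limits these gaps to a factor of $O(\sqrt{\log K})$ for large $T$.

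Finally, apply Theorem 4.1(ii) to the greedy policies of $\mathcal F$, duplicated if necessary so that $N=\max\{K,|\mathcal F|\}$. This gives the following.

**Corollary 4.3.** In realizable contextual bandits with an arbitrary fixed sequence of contexts and delays at most $d$, OI has regret $O(\sqrt{KT\log|\mathcal F|}+d\log|\mathcal F|)$ against the optimal policy.

## 5 Mechanism of Cancelling the Delay

This section explains the bounds informally. The proofs do not rely on it.

### 5.1 Large State Model

Holding the anchor fixed for a block costs roughly $\eta$ times the squared difference between the block losses of the policies. If these differences fluctuate like a random walk, the cost is of order $\eta B$, as in the undelayed problem. It reaches $\eta B^2$ only when they have a sustained trend.

A trend, however, can be exploited. For real numbers $y_1,\dots,y_B$, the bets $x_t=-\eta\sum_{\tau<t}y_\tau$ satisfy
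$$\sum_tx_ty_t=-\frac\eta2\Bigl(\sum_ty_t\Bigr)^2+\frac\eta2\sum_ty_t^2.$$
The first term has the same form as the cost of the anchor, with the opposite sign. The correction in (3.4) makes such bets using predictions, and its shrinkage limits the damage of a prediction error $r$ to order $\eta Br^2$. Errors do not carry over between blocks, since the correction is reset and the anchor uses only true losses.

Independence across rounds matters here. Suppose one action cycles through $S-1\le d$ states, and a single fair coin determines all their losses in a cycle, while a second action always loses $1/2$. Each state still has i.i.d. losses, but every cycle now has a trend that cannot be predicted. The regret against the realized losses is then of order $\sqrt{ST}$.

### 5.2 Small State Model

The squared prediction error in one block can be of order $B$. Charging it at the usual rate $\gamma$ would multiply the delay by a power of $T$. Yet no block can cost more than $B$, so it suffices to control the error of each block truncated at one. Exponential weights controls this truncated error on average over $f\sim w_b$. The median transfers the guarantee to a single predictor, because it is insensitive to a minority of very inaccurate functions.

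## References

Audibert, J.-Y. and Bubeck, S. (2009). Minimax policies for adversarial and stochastic bandits. *COLT*.

Auer, P., Cesa-Bianchi, N., Freund, Y. and Schapire, R. E. (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*.

Beygelzimer, A., Langford, J., Li, L., Reyzin, L. and Schapire, R. E. (2011). Contextual bandit algorithms with supervised learning guarantees. *AISTATS*.

Cesa-Bianchi, N., Gentile, C. and Mansour, Y. (2019). Delay and cooperation in nonstochastic bandits. *Journal of Machine Learning Research*.

Cesa-Bianchi, N. and Lugosi, G. (2006). *Prediction, Learning, and Games*. Cambridge University Press.

Dudík, M., Hsu, D., Kale, S., Karampatziakis, N., Langford, J., Reyzin, L. and Zhang, T. (2011). Efficient optimal learning for contextual bandits. *UAI*. arXiv:1106.2369.

Esposito, E., Masoudian, S., Qiu, H., van der Hoeven, D., Cesa-Bianchi, N. and Seldin, Y. (2023). Delayed bandits: When do intermediate observations help? *ICML*. arXiv:2305.19036.

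Flaspohler, G., Orabona, F., Cohen, J., Mouatadid, S., Oprescu, M., Orenstein, P. and Mackey, L. (2021). Online learning with optimism and delay. *ICML*.

Foster, D. J. and Rakhlin, A. (2020). Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*.

Joulani, P., György, A. and Szepesvári, C. (2013). Online learning under delayed feedback. *ICML*.

Kale, S. (2014). Multiarmed bandits with limited expert advice. *COLT*.

Lattimore, T. and Szepesvári, C. (2020). *Bandit Algorithms*. Cambridge University Press.

Levy, O., Erez, L., Cohen, A. and Mansour, Y. (2025). Regret bounds for adversarial contextual bandits with general function approximation and delayed feedback. arXiv:2510.09127.

Mann, T. A. et al. (2019). Learning from delayed outcomes via proxies with applications to recommender systems. *ICML*.

McMahan, H. B. and Orabona, F. (2014). Unconstrained online linear learning in Hilbert spaces: Minimax algorithms and normal approximations. *COLT*.

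Seldin, Y. and Lugosi, G. (2016). A lower bound for multi-armed bandits with expert advice. *EWRL*.

Vernade, C., György, A. and Mann, T. A. (2020). Non-stationary delayed bandits with intermediate observations. *ICML*.

Weinberger, M. J. and Ordentlich, E. (2002). On delayed prediction of individual sequences. *IEEE Transactions on Information Theory*.

Zhang, T. (2006). From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Annals of Statistics*.

Zimmert, J. and Seldin, Y. (2020). An optimal algorithm for adversarial bandits with arbitrary delays. *AISTATS*.

## A Proof of Main Result

Let $g_t(i)=\ell_t(e_t(i))$ and $G_b=\sum_{t\in I_b}g_t$. Let $i^*$ attain the minimum in (2.1), let $q^*$ be the point mass at $i^*$, and let $a_t^*=e_t(i^*)$. All of these are deterministic. We also set
$$U=\sqrt{LN^{1-\alpha}K^\alpha T}=\beta K^\alpha T=LN^{1-\alpha}/\beta.$$
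Since $(N/K)^{1/L}\le \mathrm e$, we have $U\le\sqrt{\mathrm eKTL}$.

In the tabular model, we generate the losses by drawing independent i.i.d. sequences from the laws $\nu_s$ and returning the $n$-th entry of sequence $s$ at the $n$-th visit to $s$. Then $\bar\theta_{s,n}$ is defined for every $n$ and is an average of $n$ i.i.d. variables.

### A.1 Proof of Theorem 3.1

*Proof.* Define the weighted mean and spread of the block losses by
$$z_b=\frac{\sum_ih_b(i)G_b(i)}{\sum_ih_b(i)}\in[0,B],\qquad V_b=\sum_ih_b(i)\bigl(G_b(i)-z_b\bigr)^2.$$
Both are $\mathcal H_{(b-1)B}$-measurable. Because $p_t=q_b+x_t$,
$$\mathrm{Regret}(T)=\mathbb E\sum_b\langle q_b-q^*,G_b\rangle+\mathbb E\sum_t\langle x_t,g_t\rangle.\tag{A.1}$$
The next two lemmas bound the two terms.

**Lemma A.1 (Cost of the Anchor).** If $\eta\le1/(4B)$, then
$$\mathbb E\sum_b\langle q_b-q^*,G_b\rangle\le\frac{2\log N}\eta+6U+\mathbb E\sum_bV_b.$$

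*Proof.* The proof is in §B.1. ∎

**Lemma A.2 (Gain of the Correction).** If $\eta\le1/(4B)$, then
$$\mathbb E\sum_t\langle x_t,g_t\rangle\le-\mathbb E\sum_bV_b+8U+4\eta B\cdot\mathrm{Err}.$$

*Proof.* The proof is in §B.2. ∎

The terms $V_b$ cancel in (A.1), which leaves
$$\mathrm{Regret}(T)\le14U+\frac{2\log N}\eta+4\eta B\mathcal E.$$
Here $14U\le24\sqrt{KTL}$. By the choice of $\eta$, the other two terms sum to at most $8B\log N+4\sqrt{2B\mathcal E\log N}$. Since $4\sqrt2\le6$, the theorem follows. ∎

### A.2 Proof of Proposition 3.2

*Proof.* (i) The first $2B$ visits to each state contribute at most $2BS$ in total. A visit with index $j>2B$ has error $y=\bar\theta_{s,n}-\theta(s)$, where $n=j-B>B$, and $y^2\le1/B+By^4/4$. There are at most $T$ such visits, and each pair $(s,n)$ occurs at most once. By Lemma C.3,
$$\mathrm{Err}\le2BS+\frac TB+S\sum_{n>B}\frac B{16n^2}\le\frac TB+3BS.$$

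(ii) Conditioning on $\mathcal H_{t-1}$ and $A_t$ gives
$$\mathbb E\bigl[(f_t(Z_t)-Y_t)^2-(\theta(Z_t)-Y_t)^2\bigr]=\mathbb E\bigl[(f_t(Z_t)-\ell_t(A_t))^2-(\theta(Z_t)-\ell_t(A_t))^2\bigr].$$
Summed over $t$, the left side is at most $B\Lambda$, by the guarantee for each of the $B$ copies. The right side sums to at least $\mathrm{Err}-\varepsilon^2T$. ∎

### A.3 Proof of Theorem 3.4

*Proof.* It suffices to establish the two terms separately.

**First term.** Use two states $0$ and $1$ with deterministic losses $0$ and $1$, and let the policies be the constant actions, with repetitions. The maps $s_t$ can then encode any table of binary losses. For $T\ge K$, every undelayed bandit learner has regret at least $\sqrt{KT}/20$ on some such table (Auer et al., 2002, Theorem 5.1).

**Second term.** Let $n=\min\{S-1,\lfloor T/B\rfloor\}\ge1$ and $k=\min\{n,\lfloor\log_2N\rfloor\}$. Draw independent uniform signs $\sigma_1,\dots,\sigma_n$. State $0$ has deterministic loss $1/2$, and state $b\in[n]$ has deterministic loss $(1-\sigma_b)/2$.

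Partition $[n]$ into $k$ groups, each of size at least $\lfloor n/k\rfloor\ge n/(2k)$. Assign to each policy $i$ a union $J_i$ of groups, so that all $2^k\le N$ unions occur. In block $b\le n$, policy $i$ leads to state $b$ if $b\in J_i$, and to state $0$ otherwise. For the $K$-armed bandit, this rule defines $s_t$. For general $N$, we implement it by sending action $2$ to state $b$ and all other actions to state $0$, and letting each policy recommend action $2$ or action $1$ accordingly. After block $n$, all actions lead to state $0$.

No loss from state $b$ arrives before the last action of block $b$ is chosen. Hence the actions in that block are independent of $\sigma_b$, and the expected total loss of the learner is $T/2$. Policy $i$ has total loss $T/2-(B/2)\sum_{b\in J_i}\sigma_b$. The regret, averaged over the signs, is therefore
$$\frac B2\,\mathbb E\max_i\sum_{b\in J_i}\sigma_b=\frac B4\sum_{\text{groups }J}\mathbb E\Bigl|\sum_{b\in J}\sigma_b\Bigr|\ge\frac B8\sqrt{nk}.$$
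The last step is Khintchine's inequality, $\mathbb E|\sum_{b\in J}\sigma_b|\ge\sqrt{|J|/2}$. Since $n\ge\min\{S,T/B\}/2$ and $\lfloor\log_2N\rfloor\ge(\log N)/2$, some choice of the signs gives the claimed bound.

The construction uses $2^n$ mean functions. Taking $n=\min\{\lfloor\log_2M\rfloor,\lfloor T/B\rfloor\}$ proves the statement for finite classes. ∎

### A.4 Proof of Theorem 4.1

*Proof.* Both parts start from the regret on the surrogate losses.

**Lemma A.3 (Surrogate Regret).** For any $\mathcal H_{t-1}$-measurable $c_t:[K]\to[0,1]$, OI satisfies
$$\mathbb E\sum_t\bigl(\langle P_t,c_t\rangle-c_t(a_t^*)\bigr)\le7\sqrt{KTL}.$$

*Proof.* The proof is in §B.3. ∎

**Part (i).** With $s_t^*=s_t(a_t^*)$, Lemma A.3 gives
$$\mathrm{Regret}(T)\le7\sqrt{KTL}+\mathbb E\sum_t\bigl(f_t(s_t^*)-\theta(s_t^*)\bigr)+\mathbb E\sum_t\bigl(\theta(Z_t)-f_t(Z_t)\bigr).\tag{A.2}$$
In this part, $n$ ranges over $1,2,4,\dots$. Let $\xi_{s,n}=(|\bar\theta_{s,n}-\theta(s)|-\epsilon_n)_+$. The inequality $(|y|-\epsilon)_+\le y^4/\epsilon^3$ and Lemma C.3 yield
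$$\mathbb E\,\xi_{s,n}\le\frac1{4\sqrt m}\min\bigl\{(n/m)^{1/4},(m/n)^2\bigr\}.$$
Summing geometric series, we obtain
$$\sum_n\mathbb E\,\xi_{s,n}\lesssim\frac1{\sqrt m},\qquad\sum_nn\,\mathbb E\,\xi_{s,n}\lesssim\sqrt m,\qquad\sum_{n\le m}n\epsilon_n\lesssim\sqrt m.$$

We always have $f_t(s)-\theta(s)\le\sum_n\xi_{s,n}$. Since $s_t^*$ is deterministic, the first expectation in (A.2) is $O(T/\sqrt m)$.

For the second expectation, the first $B$ visits to each state contribute at most $BS$ in total. A later visit to $s$ that uses $n$ samples contributes at most $2\epsilon_n+\xi_{s,n}$. Each pair $(s,n)$ is used in at most $n$ visits, and $\epsilon_n=m^{-1/2}$ for $n>m$. The second expectation is thus at most
$$BS+\frac{2T}{\sqrt m}+2S\sum_{n\le m}n\epsilon_n+\sum_s\sum_nn\,\mathbb E\,\xi_{s,n}\ \lesssim\ BS+\frac T{\sqrt m}+S\sqrt m.$$
Part (i) follows from $T/\sqrt m=S\sqrt m=\sqrt{ST}$.

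**Part (ii).** Define
$$\delta_t(a)=f_t(s_t(a))-\ell_t(a),\qquad v_t=\sum_aP_t(a)\delta_t(a)^2,\qquad W_b=\sum_{t\in I_b}\delta_t(A_t)^2.$$

**Lemma A.4 (Truncated Error of the Median).** We have $\mathbb E\sum_b\min\{1,W_b\}\le24\log|\mathcal F|$.

*Proof.* The proof is in §B.4. ∎

Let $E_t$ be the true regret in round $t$ minus twice the surrogate regret. By (4.2),
$$\begin{aligned}E_t&=\bigl(\langle P_t,\ell_t\rangle-\ell_t(a_t^*)\bigr)-2\bigl(\langle P_t,c_t\rangle-c_t(a_t^*)\bigr)\\&=-\langle P_t,\delta_t\rangle+\bigl(\delta_t(a_t^*)-\Gamma_t(a_t^*)\bigr)+\langle P_t,\Gamma_t\rangle.\end{aligned}$$
The first line shows that $E_t\le3$. We bound the second line by the arithmetic–geometric mean inequality, as in Foster and Rakhlin (2020):
$$-\langle P_t,\delta_t\rangle\le\gamma v_t+\frac1{4\gamma},\qquad\delta_t(a_t^*)-\Gamma_t(a_t^*)\le\gamma P_t(a_t^*)\delta_t(a_t^*)^2\le\gamma v_t.$$
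When $\Gamma_t(a_t^*)=1$, the second inequality holds because $\delta_t\le1$. Also $\langle P_t,\Gamma_t\rangle\le K/(4\gamma)$. Hence $E_t\le2\gamma v_t+K/(2\gamma)$.

For $t\in I_b$, let $\chi_t$ be the indicator of the event $\sum_{\tau\in I_b,\tau<t}\delta_\tau(A_\tau)^2\le1$. It is $\mathcal H_{t-1}$-measurable, so $\mathbb E[\chi_tv_t]=\mathbb E[\chi_t\delta_t(A_t)^2]$. Moreover,
$$\sum_{t\in I_b}\chi_t\delta_t(A_t)^2\le2\min\{1,W_b\},\qquad\sum_{t\in I_b}(1-\chi_t)\le B\min\{1,W_b\}.$$
We use $E_t\le 3$ when $\chi_t=0$ and the other bound when $\chi_t=1$. By Lemma A.4,
$$\mathbb E\sum_tE_t\le\frac{KT}{2\gamma}+24(4\gamma+3B)\log|\mathcal F|\le14\sqrt{KT\log|\mathcal F|}+72B\log|\mathcal F|.$$
Adding twice the bound of Lemma A.3 proves part (ii). ∎

### A.5 Proof of Corollary 4.2

*Proof.* The lower bounds are Theorem 3.4. For the upper bounds, let $\Lambda$ be $S$ or $\log M$. There are three cases.

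- Suppose $\Lambda\ge T/B$. If $B\log N>T$, then $B\Phi(T/B)=T$, which bounds the regret of any learner. Otherwise, apply Theorem 3.1 with $f_t=0$ and $\mathcal E=T$, and note that $B\log N\le\sqrt{BT\log N}=B\Phi(T/B)$.
- Suppose $\log N\le\Lambda<T/B$. Apply Corollary 3.3, and note that $B\log N\le B\sqrt{\Lambda\log N}=B\Phi(\Lambda)$.
- Suppose $\Lambda<\min\{\log N,T/B\}$, so that $\Phi(\Lambda)=\Lambda$. Apply Theorem 4.1. In the tabular model, $\sqrt{ST}\le\sqrt{T\log N}\le\sqrt{KTL}$. In the finite-class model, both $L$ and $\log|\mathcal F|$ are $O(\log N)$.

The formula for the $K$-armed bandit follows from $L=2$ and $d\le B\le2d$. ∎

## B Proof of Auxiliary Result

Let $\|y\|_{b,*}^2=\sum_ih_b(i)y(i)^2$, which defines the norm dual to $\|\cdot\|_b$. ATF has $p_t\ge q_b/2$ for $t\in I_b$, so Lemma C.2 gives
$$\mathbb E\bigl[\|\kappa_t\|_{b,*}^2\,\big|\,\mathcal H_{t-1}\bigr]=\sum_i\frac{h_b(i)}{P_t(e_t(i))}\le\frac{2U}T.\tag{B.1}$$

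### B.1 Proof of Lemma A.1

*Proof.* We have $\widehat G_b(i)-z_b\ge-B\ge-1/(4\eta)$. Applying Lemma C.1 separately to the odd and even blocks gives
$$\sum_b\langle q_b-q^*,\widehat G_b\rangle\le\frac{2\log N}\eta+4U+\sum_b\|\widehat G_b-z_b\mathbf 1\|_{b,*}^2.\tag{B.2}$$
Condition on $\mathcal H_{(b-1)B}$, which fixes $q_b$, $h_b$ and $z_b$. Then $\widehat G_b-G_b=\sum_{t\in I_b}(Y_t\kappa_t-g_t)$ is a sum of bounded martingale differences. Hence $\widehat G_b$ has conditional mean $G_b$. By orthogonality of the differences, $Y_t\le1$, and (B.1),
$$\mathbb E\bigl[\|\widehat G_b-z_b\mathbf 1\|_{b,*}^2\,\big|\,\mathcal H_{(b-1)B}\bigr]\le V_b+\frac{2U|I_b|}T.$$
Taking expectations in (B.2) proves the lemma. ∎

### B.2 Proof of Lemma A.2

*Proof.* Fix a block $b$ and drop its index from the norms. We compare the correction with
$$u=-2\,h_b\circ(G_b-z_b\mathbf 1).$$
The entries of $u$ sum to zero by the definition of $z_b$. By (3.3), $|u(i)|\le2\eta Bq_b(i)\le q_b(i)/2$. Thus $u\in\mathcal D_b$. The vector $u$ is $\mathcal H_{(b-1)B}$-measurable, and
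$$\langle u,G_b\rangle=-2V_b,\qquad\|u\|^2=4V_b.\tag{B.3}$$

For $t\in I_b$, let $\widehat\mu_t=f_t(Z_t)\kappa_t$. Its conditional mean given $\mathcal H_{t-1}$ is the vector $\mu_t$ with $\mu_t(i)=f_t(s_t(e_t(i)))$. Projection onto $\mathcal D_b$ does not increase the distance to $u$, so (3.4) gives
$$\begin{aligned}\|x_t^+-u\|^2&\le\bigl\|x_t-u-(x_t/B+4h_b\circ\widehat\mu_t)\bigr\|^2\\&\le\|x_t-u\|^2-8\langle x_t-u,\widehat\mu_t\rangle-\frac{\|x_t-u\|^2+\|x_t\|^2-\|u\|^2}B+\frac{2\|x_t\|^2}{B^2}+32\|\widehat\mu_t\|_*^2.\end{aligned}$$
In the second step we expanded the square, applied the polarization identity to $x_t-u$ and $x_t$, and used $\|y+y'\|^2\le2\|y\|^2+2\|y'\|^2$. Since $B\ge2$, the total coefficient of $\|x_t\|^2$ is nonpositive. Therefore
$$8\langle x_t-u,\widehat\mu_t\rangle+\frac{\|x_t-u\|^2}B\le\|x_t-u\|^2-\|x_t^+-u\|^2+\frac{\|u\|^2}B+32\|\widehat\mu_t\|_*^2.\tag{B.4}$$

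The second term on the left absorbs the prediction error $r_t=g_t-\mu_t$, because
$$8\langle x_t-u,r_t\rangle\le\frac{\|x_t-u\|^2}B+16B\|r_t\|_*^2.\tag{B.5}$$
Since $h_b\le\eta q_b\le2\eta p_t$, we also have
$$\|r_t\|_*^2\le2\eta\sum_ip_t(i)r_t(i)^2=2\eta\,\mathbb E\bigl[(f_t(Z_t)-\ell_t(A_t))^2\,\big|\,\mathcal H_{t-1}\bigr].\tag{B.6}$$

Add (B.4) and (B.5) and take expectations. As $x_t-u$ is $\mathcal H_{t-1}$-measurable, we may replace $\widehat\mu_t+r_t$ by $g_t$ in the inner product. Now sum over the at most $B$ rounds of the block. The distances telescope from the initial value $\|u\|^2$. Using (B.1) and (B.6) and dividing by $8$, we obtain
$$\mathbb E\sum_{t\in I_b}\langle x_t,g_t\rangle\le\mathbb E\Bigl[\langle u,G_b\rangle+\frac{\|u\|^2}4\Bigr]+\frac{8U|I_b|}T+4\eta B\,\mathbb E\sum_{t\in I_b}\bigl(f_t(Z_t)-\ell_t(A_t)\bigr)^2.$$
By (B.3), the bracket equals $-V_b$. Summing over the blocks proves the lemma. ∎

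### B.3 Proof of Lemma A.3

*Proof.* Apply Lemma C.1 to the nonnegative vectors $c_t(A_t)\kappa_t$, with zero shifts and $\eta=1/4$. The $i$-th entry of such a vector has conditional mean $c_t(e_t(i))$ and conditional second moment at most $1/P_t(e_t(i))$. By Lemma C.2, the expected surrogate regret is at most $4\log N+3U$. It is also at most $T$. Hence it is at most
$$3U+\min\{T,4\log N\}\le5\sqrt{KTL}+2\sqrt{T\log N}\le7\sqrt{KTL}.\qquad∎$$

### B.4 Proof of Lemma A.4

*Proof.* Define
$$D_b(f)=\sum_{t\in I_b}\bigl(f(Z_t)-\theta(Z_t)\bigr)^2,\qquad\zeta_b=\sum_fw_b(f)\min\{1,D_b(f)\}.$$

We first bound $\zeta_b$ by an exponential-moment argument in the style of Zhang (2006). Let
$$X_b(f)=\sum_{t\in I_b}\bigl[(f(Z_t)-Y_t)^2-(\theta(Z_t)-Y_t)^2\bigr],\qquad\Xi_b=\sum_fw_b(f)\,\mathrm e^{-X_b(f)}.$$
The actions in block $b$ do not depend on the losses of that block. Consequently, given $\mathcal H_{(b-1)B}$ and all actions in the block, these losses are independent with laws $\nu_{Z_t}$. We have
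$$X_b(f)=D_b(f)-2\sum_{t\in I_b}\bigl(f(Z_t)-\theta(Z_t)\bigr)\bigl(Y_t-\theta(Z_t)\bigr),$$
so Hoeffding's lemma bounds the conditional mean of $\mathrm e^{-X_b(f)}$ by $\mathrm e^{-D_b(f)/2}$. Using $-\log y\ge1-y$ and $1-\mathrm e^{-y/2}\ge\min\{1,y\}/3$, we get
$$\mathbb E[-\log\Xi_b]\ge\mathbb E[\zeta_b]/3.$$
Over the blocks of one parity, the product of the $\Xi_b$ telescopes to $|\mathcal F|^{-1}\sum_f\exp(-\sum_bX_b(f))$. This is at least $1/|\mathcal F|$ because $X_b(\theta)=0$. Adding the two parities gives
$$\mathbb E\sum_b\zeta_b\le6\log|\mathcal F|.\tag{B.7}$$

It remains to show that $\min\{1,W_b\}\le4\zeta_b$. This is immediate if $\zeta_b>1/4$. Otherwise, the set $\mathcal G=\{f:D_b(f)\le1\}$ has $w_b$-mass at least $3/4$. For each $t\in I_b$, the definition of the median shows that the functions with $|f(Z_t)-\theta(Z_t)|\ge|\delta_t(A_t)|$ have mass at least $1/2$. Those that also lie in $\mathcal G$ have mass at least $1/4$, and so
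$$\delta_t(A_t)^2\le4\sum_{f\in\mathcal G}w_b(f)\bigl(f(Z_t)-\theta(Z_t)\bigr)^2.$$
Summing over $t\in I_b$ gives $W_b\le4\zeta_b$. The lemma now follows from (B.7). ∎

## C Auxiliary Lemma

**Lemma C.1 (Regularized Leader with Shifts).** Let $y_1,\dots,y_n\in\mathbb R^N$ and $z_1,\dots,z_n\in\mathbb R$ satisfy $y_k(i)-z_k\ge-1/(4\eta)$ for all $k$ and $i$. Let $q_k$ minimize $\langle q,\sum_{j<k}y_j\rangle+\Psi(q)$ over $\Delta_N$. Then, for every $q^*\in\Delta_N$,
$$\sum_k\langle q_k-q^*,y_k\rangle\le\frac{\log N}\eta+2U+\sum_k\sum_ih(q_k(i))\bigl(y_k(i)-z_k\bigr)^2.$$

*Proof.* The standard bound for the regularized leader (Lattimore and Szepesvári, 2020, Theorem 28.5) states that the left side is at most
$$\max_{\Delta_N}\Psi-\min_{\Delta_N}\Psi+\sum_k\bigl[\langle q_k-q_{k+1},y_k\rangle-D_\Psi(q_{k+1},q_k)\bigr],$$
where $D_\Psi$ is the Bregman divergence. Since $1/(\alpha(1-\alpha))\le2L$, the range of $\Psi$ is at most $\log N/\eta+2LN^{1-\alpha}/\beta=\log N/\eta+2U$.

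Replacing $y_k$ by $y_k-z_k\mathbf 1$ leaves the bracket unchanged. It therefore suffices to prove, for scalars $q>0$ and $y\ge-1/(4\eta)$, that
$$\sup_{x>0}\bigl[(q-x)y-D_\psi(x,q)\bigr]\le h(q)y^2.$$
The derivative $\psi'$ increases from $-\infty$ to $\infty$, so the supremum is attained at the point $x$ with $\psi'(x)-\psi'(q)=-y$. If $x>q$, then $\log(x/q)/\eta\le\psi'(x)-\psi'(q)\le1/(4\eta)$. In either case $x\le\sqrt2\,q$.

For $0<v\le\sqrt2\,q$, we have $\psi''(v)=1/(\eta v)+v^{\alpha-2}/\beta\ge\psi''(q)/2$. Thus $D_\psi(x,q)\ge(x-q)^2/(4h(q))$. The claim follows from $(q-x)y-(x-q)^2/(4h(q))\le h(q)y^2$. ∎

**Lemma C.2 (Variance of the Importance Weights).** Let $q\in\Delta_N$ be positive, let $e:[N]\to[K]$, and let $Q(a)=\sum_{i:e(i)=a}q(i)$. Then
$$\sum_i\frac{h(q(i))}{Q(e(i))}\le\frac UT.$$

*Proof.* By (3.3) and $\sum_{i:e(i)=a}q(i)^{2-\alpha}\le Q(a)^{2-\alpha}$, the sum is at most $\beta\sum_aQ(a)^{1-\alpha}$. By concavity, this is at most $\beta K^\alpha=U/T$. ∎

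**Lemma C.3 (Fourth Moment).** If $\bar\theta_n$ is the average of $n$ i.i.d. variables in $[0,1]$ with mean $\theta$, then $\mathbb E(\bar\theta_n-\theta)^4\le1/(4n^2)$.

*Proof.* Each centered variable has second and fourth moments at most $1/4$. The fourth moment of their sum is therefore at most $n/4+3n(n-1)/16\le n^2/4$. Dividing by $n^4$ gives the claim. ∎
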